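# The memory cost of offline accuracy in streaming perceptron learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a long stream of noiseless perceptron data, mini-batch approximate message passing has twice the generalization error of offline Bayesian inference, for every fixed batch size. We determine how much memory it takes to remove this loss. In dimension $N$, staying within a factor $1+\varepsilon$ of the offline learning curve requires $(c_*+o(1))N^2\log^{3/2}(1/\varepsilon)$ nats as $\varepsilon\to0$, where $c_*\approx1.04$ is explicit. The lower bound holds for all learners, whatever they store and however long they compute. It is attained, constant included, by a fully online polynomial-time algorithm.

## 1 Introduction

A streaming learner summarizes its data and then discards them. Manoel, Krzakala, Tramel and Zdeborová [1] analyzed learners whose summary is the list of posterior marginals, and introduced the Mini-AMP algorithm to implement them. For the noiseless perceptron with Gaussian weights, their state evolution gives twice the offline error on a long stream (Section 5). This is the classical gap between online [2, 3] and offline [4] learning. We ask how far a learner that may store anything can close this gap.

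Keeping examples near the decision boundary is a known practical remedy, used by the budget perceptron [5] and the virtual vector machine [6]. Memory lower bounds are known for parities [7], noisy parities [8], and linear prediction on worst-case streams [9]. The closest ones concern noiseless Gaussian regression. Sharan, Sidford and Valiant [10] proved the first, and it was recently shown [11, 12] that $O(N^2)$ bits force $\Omega(N\log(1/\eta))$ samples for accuracy $\eta$. Those regression results separate different orders of sample complexity. For the perceptron, small memory already gives the right order, and we must detect an arbitrarily small relative loss.

We make three contributions. (i) We give an algorithm that stores examples at a precision depending on their margin, and approaches the offline error with memory independent of the length of the stream. (ii) We bound from below the size of any summary that retains almost all the information in the data. (iii) We deduce that the algorithm's memory is optimal to leading order. In particular, no learner with $O(N^2)$ bits is asymptotically as accurate as offline inference.

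## 2 Problem setting

Samples carrying information on $X\in\mathbb R^N$ arrive in mini-batches of size $M_b=\lfloor\alpha_bN\rfloor$. A *learner with memory $\sigma$* has a state $S_k$ taking at most $e^{\sigma N^2}$ values. The state $S_k$ is an arbitrary measurable function of $k$, $S_{k-1}$, the $k$-th batch and an independent random seed. The estimate $\hat x_k\ne0$ is a function of $k$, $S_k$ and the seed. Holding the current batch is free. A *fully online* learner updates after each sample, and is also a mini-batch learner for every $\alpha_b$.

We measure accuracy by the angle $\theta_k=\angle(\hat x_k,X)$. Let $\theta_*(\alpha)$ be the optimal offline angle with $\alpha N$ samples, given below. The *ratio* of a learner is
$$
\limsup_{k\to\infty}\ \limsup_{N\to\infty}\ \frac{\mathbb E\,\theta_k}{\theta_*(k\alpha_b)} .
$$
Our algorithm has a stronger guarantee. A fully online learner is *$R$-accurate* if, whenever $M/N\to\alpha\ge1$, its angle after $M$ samples is at most $R\,\theta_*(\alpha)$ with probability tending to one (w.h.p.). Its ratio is then at most $R$.

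Logarithms are natural. The symbols $o(\cdot)$ and $o_P(\cdot)$ refer to $N\to\infty$, and $o_\varepsilon(1)$ to $\varepsilon\to0$. Positive constants $c,C$ may change from line to line. They never depend on $N$, $\alpha$, $\alpha_b$ or the target accuracy.

## 3 Generative model and offline learning

Let $X\sim\mathcal N(0,I_N)$ and $\Phi_\mu\sim\mathcal N(0,I_N/N)$ be independent, and put
$$y_\mu=\operatorname{sign}(\Phi_\mu\cdot X),\qquad a_\mu=y_\mu\Phi_\mu .$$
An estimate at angle $\theta$ has generalization error $\theta/\pi$. Given $D=(\Phi_\mu,y_\mu)_{\mu\le M}$, the posterior $\nu$ is the standard Gaussian restricted to the cone $\{x:a_\mu\cdot x>0\ \forall\mu\}$.

Write $\varphi$ and $F$ for the standard normal density and distribution function, and $r=\varphi/F$. Recall that $-r'=r\,(t+r)\in(0,1)$. The mean of $\mathcal N(t,1)$ conditioned to be positive is $t+r(t)$, an increasing bijection from $\mathbb R$ to $(0,\infty)$.

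The offline fixed-point equation is
$$
q=\alpha\chi(q),\qquad \chi(q)=\mathbb E\,\frac{\varphi(t)^2}{F(t)F(-t)},\quad t\sim\mathcal N\Big(0,\frac q{1-q}\Big). \tag{1}
$$
The integrand is even and log-concave, so $\chi$ decreases and (1) has a unique solution $q=q(\alpha)$, increasing in $\alpha$. Barbier et al. [13, Theorem 2] prove that for $x\sim\nu$, the overlap $|x\cdot X|/N$ converges in probability to the optimizer of the replica formula whenever that optimizer is unique. Here optimizers solve (1), so the limit is $q$.

Set $\theta_*=\arccos\sqrt q$ and $s=\sin\theta_*$. As $q\to1$ we have $\chi(q)\sim J\sqrt{2/\pi}\,s$, where $J=\int\varphi^2/F\approx0.903$. Hence
$$
\lim_{\alpha\to\infty}\sqrt{2/\pi}\;\alpha s=1/J,\qquad s\asymp\theta_*\asymp1/\alpha\quad(\alpha\ge1). \tag{2}
$$
This is the learning curve $0.442/\alpha$ of [4]. The constant in our results is
$$c_*=\frac{2\sqrt2}{3J}.$$

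Let $\bar x$ be the posterior mean, and $\bar x_{\setminus\mu}$ the posterior mean without sample $\mu$. With $X_\circ=\sqrt N X/\|X\|$, define the scaled margins
$$
z_\mu=a_\mu\cdot X_\circ/s,\qquad t_\mu=a_\mu\cdot\bar x_{\setminus\mu}/s,\qquad u_\mu=a_\mu\cdot\bar x/s .
$$
For independent standard normals $Z_1,Z_2,Z_3$, let $Q_\psi$ be the law of
$$
t=\sqrt q\,Z_1/s,\qquad z=t+Z_2,\qquad v=Z_1\cos\psi+Z_3\sin\psi,
$$
conditioned on $z>0$. Finally, define the conditional entropy
$$\mathcal H(\theta)=H\big(\operatorname{sign}(Z_1\cos\theta+Z_2\sin\theta)\mid Z_1\big).$$
The following facts are proved in Appendix A by standard arguments.

**Lemma 1 (Offline posterior).** *Let $M/N\to\alpha>0$.*

*(a) In probability, $\|\bar x\|^2/N\to q$ and $\|X-\bar x\|^2/N\to s^2$. Any $w\neq0$ computed from $D$ and independent randomness satisfies $w\cdot(X-\bar x)=O_P(\|w\|)$, and so*
$$\cos\angle(w,X)=\cos\theta_*\cos\angle(w,\bar x)+o_P(1).$$

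*(b) The law of $a_1\cdot x/s$ under $\nu$ is at Kolmogorov distance $o_P(1)$ from $\mathcal N(t_1,1)$ conditioned to be positive. Moreover $u_1=t_1+r(t_1)+o_P(1)$ and $H(y_1\mid\Phi_1,D_{\setminus1})\to\mathcal H(\theta_*)$. The limit law of $t_1$ has density $2F(t)\tan\theta_*\,\varphi(t\tan\theta_*)$.*

*(c) Let $I$ be a deterministic set of indices with $|I|\to\infty$. Let $w$, of norm $\sqrt N$, be computed from the samples outside $I$ and independent randomness, and put $\psi=\angle(w,\bar x)$. For continuous $\Gamma$ of polynomial growth,*
$$\frac1{|I|}\sum_{\mu\in I}\Gamma(t_\mu,z_\mu,a_\mu\cdot w)=Q_\psi[\Gamma]+o_P(1).$$

*(d) $\|\bar x-s^{-1}\sum_\mu r(t_\mu)a_\mu\|=o_P(\sqrt N)$.*

## 4 Main results

### 4.1 A buffer with margin-dependent precision

Define $g$ on $(0,\infty)$ by $g(t+r(t))=r(t)$. Let $g_T=\min(g,T)$, extended by $T$ on $(-\infty,0]$, and let $\ell_T(u)=\int_u^\infty g_T$. This convex function is a truncation of the loss known to reproduce the Bayes error [14, 15]. We minimize it over a compressed copy of the data.

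The compression is guided by a rougher *pilot* learner $\mathcal P$, assumed $R$-accurate. Fix an integer $G\ge2$ and a small $\delta$, and put $L=\log(1/\delta)$. Split the samples into $G$ groups by index modulo $G$. For each group, run a copy of $\mathcal P$ on the samples of the *other* groups, as in cross-fitting [16].

Let $\alpha_k=2(1+1/G)^k$. Epoch $0$ consists of the samples $\mu\le\alpha_1N$, and epoch $k\ge1$ of those with $\alpha_kN<\mu\le\alpha_{k+1}N$. For each group, $w_k$ is its pilot's estimate at the start of epoch $k$, scaled to norm $\sqrt N$. The direction of $w_0$ is fixed arbitrarily. Define the nonincreasing scales
$$
s_k=\frac{R\,\theta_*\big((1-1/G)\alpha_k\big)}{\sqrt{q(\alpha_k)}}\quad(k\ge1),\qquad s_0=\max\{s_1,q(1)^{-1/2}\}.
$$
Each stored sample has an approximation $\hat a$ to its vector $a_\mu$, and a *blur* $\beta$ that records the size of past rounding errors. Write $P_w^\perp$ for the projection orthogonal to $w$.

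> **Algorithm 1**
>
> At the start of each epoch, compress every stored sample. When a sample arrives, discard it if $\|a_\mu\|>2$. Otherwise set $\hat a=a_\mu$ and $\beta=0$, and compress it.
>
> To compress in epoch $k$, using the $w_k$ of the sample's group:
>
> 1. Set $\hat\tau=\hat a\cdot w_k/s_k$, $\ \rho=\delta\exp\big(\tfrac12(\hat\tau-1)_+^2\big)$ and $\beta\leftarrow\max(\beta,\rho s_k)$.
> 2. If $\beta>s_k/L^2$, discard the sample.
> 3. Otherwise round each coordinate of $\hat a$, independently and without bias, to an adjacent multiple of $\rho/\sqrt N$. If $e$ is the error vector, set $\hat a\leftarrow\hat a+P_{w_k}^\perp e$.
>
> After $M$ samples, with $s=s(M/N)$, output the minimizer $\hat x$ of
> $$\hat{\mathcal L}(x)=\tfrac12\|x\|^2+\sum_{\mu\text{ stored}}\ell_L(\hat a_\mu\cdot x/s).$$

A stored vector is a lattice point plus a multiple of $w_k$. The scalars and the pilot vectors are kept to precision $N^{-10}$. At fixed $\alpha$ this perturbs stored vectors by $O(N^{-9})$, which we omit from the notation. The learner stops storing if it would exceed its memory budget.

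### 4.2 Accuracy and memory of the algorithm

**Proposition 2.** *Let $\mathcal P$ be $R$-accurate with memory $\sigma_0$, where $R\ge1$. For $\delta$ small enough in terms of $R$ and $G$, Algorithm 1 is $(1+L^{15}\delta)$-accurate with memory*
$$G\sigma_0+R\,\frac{G+2}{G-1}\,c_*L^{3/2}.$$

The proof is in Appendix B.

**Theorem 1 (Achievable memory).** *For every $\varepsilon>0$ there is a $(1+\varepsilon)$-accurate fully online learner, running in time polynomial in $N$ at fixed $\alpha$ and $\varepsilon$. As $\varepsilon\to0$, its memory is $(c_*+o_\varepsilon(1))\log^{3/2}(1/\varepsilon)$.*

*Proof.* We first build a crude pilot from the batch perceptron step, in the form used in [17]. Let $x=X/\|X\|$. In stage $k\ge0$, starting from a unit vector $w$ at angle $\vartheta_k$ from $x$, read $n=2^kN$ samples and normalize
$$
w'=w+\frac{\sqrt{2\pi N}}n\sum_\mu a_\mu\mathbf 1\{a_\mu\cdot w<0\}.
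$$
Each summand equals $\frac12\Phi_\mu(\operatorname{sign}\Phi_\mu\cdot x-\operatorname{sign}\Phi_\mu\cdot w)$, so $w'$ has conditional mean $x$. Its component in the plane of $x$ and $w$ is $x+o_P(1)$. Given the number of mistakes, which is $n\vartheta_k/\pi+o_P(N)$, the remaining component is Gaussian with squared norm $2^{1-k}\vartheta_k+o_P(1)$. By induction, $\vartheta_k\le8\cdot2^{-k}+o_P(1)$. By (2), this learner is $C$-accurate, and it stores only two vectors.

Fix $\eta>0$. Proposition 2, applied to this pilot, gives a $(1+\eta)$-accurate learner with some finite memory $\sigma_\eta$. Apply the proposition again with that learner as pilot and $\delta=\varepsilon/\log^{16}(1/\varepsilon)$. For small $\varepsilon$, the result is $(1+\varepsilon)$-accurate with memory
$$G\sigma_\eta+(1+\eta)\frac{G+2}{G-1}(c_*+o_\varepsilon(1))\log^{3/2}(1/\varepsilon).$$
Let $\eta\to0$ and $G\to\infty$ slowly as $\varepsilon\to0$. Each minimization is smooth and strongly convex, so it takes polynomial time. ∎

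### 4.3 Optimal memory and mutual information

We first show that a summary which loses little information must be large. All information quantities below are conditional on the seed.

**Theorem 2 (Size of a nearly sufficient summary).** *Let $M/N\to\alpha$, with $\alpha$ large enough in terms of $\varepsilon$. Let $S$ be a function of $D$ and the seed, taking at most $e^{\sigma N^2}$ values. If $I(X;D\mid S)\le\varepsilon N+o(N)$, then*
$$\sigma\ge(c_*-o_\varepsilon(1))\log^{3/2}(1/\varepsilon).$$

*Proof.* In this proof $L=\log(1/\varepsilon)$.

*Step 1: posterior replicas.* Given $D$, draw $n=\lceil N/\varepsilon\rceil$ independent samples $\mathbf x=(x^1,\dots,x^n)$ from $\nu$. Posterior replicas also appear in the memory bound of [12]. By conditional independence,
$$I(\mathbf x;D)\le H(S)+nI(X;D\mid S).$$
The rows $\Phi_\mu$ are independent and exchangeable, so $I(\mathbf x;D)\ge M\,I(\mathbf x;\Phi_1)$. Therefore
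$$
M\,I(\mathbf x;\Phi_1)\le(\sigma+1+o(1))N^2. \tag{3}
$$
The replicas reveal $\Phi_1$ because their projections on $a_1$ have a sharp edge at zero. We show that very few directions have such an edge.

*Step 2: a test for edges.* Fix an integer $K\ge3$. Constants may depend on $K$, and $\varepsilon$ is small in terms of $K$. Choose a smooth $f$ supported in $[-1,1]$ such that
$$|f|\le1,\qquad b:=\tfrac14\int_0^1f>0,\qquad f(x)=\int\hat f(\omega)e^{i\omega x}d\omega,\quad|\hat f(\omega)|\le C|\omega|^K .$$
For instance, take a suitable multiple of the $K$-th derivative of a bump function whose $(K-1)$-th derivative is nonzero at $0$. Put $\tilde f=f-b\mathbf 1_{[-1,1]}$ and $p=\varepsilon L^2$.

For integers $1\le j\le j_{\max}=\lfloor\sqrt{2(1-2/K)L}\rfloor$, set
$$\xi_j=b\varphi(j)/p,\qquad\gamma_j=(1-2/K)L-j^2/2 .$$
Note that $\xi_j\ge L$. Let $E_j$ be the set of pairs $(\Phi_1,\mathbf x)$ such that, for at least one choice of sign,
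$$\frac1n\sum_i\tilde f(\pm\,\xi_j\Phi_1\cdot x^i/s)\ge p .$$

*Step 3: the true row passes.* Suppose $t_1\in[j-1,j)$. By Lemma 1(b),
$$
\mathbb E_\nu\tilde f(\xi_ja_1\cdot x/s)=\frac1{\xi_jF(t_1)}\int_0^1\tilde f(x)\varphi(t_1-x/\xi_j)\,dx+o_P(1).
$$
Here $\int_0^1\tilde f=3b$, and $\varphi(t_1-x/\xi_j)=(1+o_\varepsilon(1))\varphi(t_1)$ uniformly. The first term is therefore at least $2b\varphi(j)/\xi_j=2p$. By the law of large numbers,
$$
\mathbb P\big(t_1\in[j-1,j),\ (\Phi_1,\mathbf x)\notin E_j\big)\to0. \tag{4}
$$

*Step 4: an independent row fails.* Let $\Phi'\sim\mathcal N(0,I_N/N)$ be independent of $(D,\mathbf x)$. We claim that for large $N$,
$$
\mathbb P\big((\Phi',\mathbf x)\in E_j\big)\le e^{-N\gamma_j}. \tag{5}
$$
By symmetry we treat the plus sign, losing a factor of two. Let $Y=\mathbb E_\nu f(\xi_j\Phi'\cdot x/s)$.

With $\lambda=b/4$, we have pointwise
$$e^{\lambda\tilde f}\le1+\lambda\tilde f+\lambda^2\tilde f^2\le1+\lambda f .$$
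Given $(D,\Phi')$ with $Y\le p/2$, Chernoff's bound shows that the test passes with probability at most $e^{-\lambda np/2}\le e^{-bNL^2/8}$.

It remains to bound $\mathbb P(Y>p/2)$. We use a Fourier moment argument in the spirit of Halász [18]. If $\hat\nu$ is the characteristic function of $\nu$, then
$$Y=\int\hat f(\omega)\,\hat\nu(\omega\xi_j\Phi'/s)\,d\omega .$$
Frequencies with $|\omega|\le\omega_0=\varepsilon^{1/K}$ contribute at most $C\omega_0^{K+1}\le p/4$. Put $m=\lceil N/L\rceil$. Markov's and Jensen's inequalities give
$$
\mathbb P(Y>p/2)\le\big(4\|\hat f\|_1/p\big)^{2m}\sup_{|\omega|\ge\omega_0}\mathbb E\,|\hat\nu(\omega\xi_j\Phi'/s)|^{2m}. \tag{6}
$$
The prefactor is at most $e^{3N}$.

Given $D$, let $\Sigma$ be a sum of $m$ independent differences of two independent samples from $\nu$, and let $p_\Sigma$ be its density. Its characteristic function is $|\hat\nu|^{2m}$. Averaging over $\Phi'$,
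$$
\mathbb E_{\Phi'}|\hat\nu(\omega\xi_j\Phi'/s)|^{2m}
=\mathbb E_\Sigma\exp\Big(-\frac{\omega^2\xi_j^2\|\Sigma\|^2}{2Ns^2}\Big)
\le\|p_\Sigma\|_\infty\Big(\frac{\sqrt{2\pi N}\,s}{|\omega|\xi_j}\Big)^N. \tag{7}
$$

A log-concave density on $\mathbb R^N$ with differential entropy $h$ is bounded by $e^{N-h}$ [19]. The entropy power inequality gives $h(\Sigma)\ge h(\nu)+\frac N2\log(2m)$, and $h(\nu)\ge-\log\|\nu\|_\infty$. Hence
$$\|p_\Sigma\|_\infty\le e^N(2m)^{-N/2}\|\nu\|_\infty .$$
The density of $\nu$ is at most $1/\mathbb P(y\mid\Phi)$, where $\Phi$ is the design matrix. The mean of $1/\mathbb P(y\mid\Phi)$ is the number of realizable labelings, which is at most $2(eM/N)^N$ [20]. Thus $\mathbb E\|\nu\|_\infty\le(C\alpha)^N$.

Since $\alpha s\le C$, (6) and (7) yield
$$\mathbb P(Y>p/2)\le\Big(\frac{C\sqrt L}{\omega_0\xi_j}\Big)^N\le e^{-N(\gamma_j+1)}.$$
This proves (5).

*Step 5: summation.* Apply the Donsker–Varadhan inequality to $N\max_j\gamma_j\mathbf 1_{E_j}$. By (5), its exponential has mean at most $1+j_{\max}$ under the product of the marginals. By (4),
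$$I(\mathbf x;\Phi_1)\ge N\sum_j\gamma_j\,\mathbb P\big(t_1\in[j-1,j)\big)-o(N).$$
By Lemma 1(b) and (2), for large $\alpha$ and all $j\le\sqrt{2L}$,
$$\alpha\lim_N\mathbb P\big(t_1\in[j-1,j)\big)\ge(1-\varepsilon)F(j-1)/J .$$
Substituting in (3),
$$
\sigma+1\ge\frac{1-\varepsilon}J\sum_j\gamma_jF(j-1)=(c_*-o_\varepsilon(1))\big((1-2/K)L\big)^{3/2}.
$$
Since $K$ is arbitrary, the theorem follows. ∎

We now show that an accurate learner must keep such a summary.

**Theorem 3 (Necessary memory).** *For every $\alpha_b>0$, a learner with memory $\sigma$ and ratio less than $1+\varepsilon$ satisfies*
$$\sigma\ge(c_*-o_\varepsilon(1))\log^{3/2}(1/\varepsilon).$$
*The term $o_\varepsilon(1)$ depends on neither the learner nor $\alpha_b$.*

*Proof.* Take $k_0$ large. Let $D$ be the first $k_0$ batches, $S=S_{k_0}$, and $D'=(\Phi',y')$ the next $n'=\lceil k_0/\varepsilon\rceil$ batches. Write $\theta_k^*=\theta_*(k\alpha_b)$. Since $S$ is a function of $D$, the chain rule gives
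$$
I(X;D\mid S)\le I(D';D\mid S)+I(X;D\mid D'). \tag{8}
$$
By Lemma 1(b), the last term is at most $k_0M_b\,\mathcal H(\theta^*_{n'})+o(N)$.

For $\theta<\pi/2$, with $h_2$ the binary entropy,
$$\mathcal H(\theta)=\tan\theta\int\varphi(t\tan\theta)\,h_2(F(t))\,dt .$$
So $c_0\tan\theta-C\tan^3\theta\le\mathcal H(\theta)\le c_0\tan\theta$, where $c_0=\varphi(0)\int h_2(F)$. By (2), the last term of (8) is at most $C\varepsilon N+o(N)$.

Since also $\mathcal H\le\log2$, for $k\ge k_0$ and all $\theta$ we have
$$\mathcal H(\theta)\le\mathcal H(\theta_k^*)+C(\theta_k^*)^3+C(\theta-\theta^*_k)_+ .$$
Lemma 1(a) gives $\theta_k\ge\theta_k^*-o_P(1)$. The assumption on the ratio then gives $\mathbb E(\theta_k-\theta_k^*)_+\le\varepsilon\theta_k^*+o(1)$. For $k_0$ large it follows that
$$
\mathbb E\,\mathcal H(\theta_k)\le\mathcal H(\theta_k^*)+C\varepsilon\theta_k^*+o(1). \tag{9}
$$

Now $I(D';D\mid S)=H(y'\mid\Phi',S)-H(y'\mid\Phi',D)$. Expand both entropies batch by batch.

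In the first, $\hat x_k$ is known when batch $k+1$ arrives. Scale it to norm $\sqrt N$, and reveal $\theta_k$ to precision $1/N$ at a cost of $O(\log N)$ nats. Each pair $(y_\mu,\Phi_\mu\cdot\hat x_k)$ is then within total variation $O(1/N)$ of the pair defining $\mathcal H$ at the revealed angle. The batch therefore contributes at most $M_b\,\mathbb E\mathcal H(\theta_k)+o(N)$.

In the second, it contributes at least $M_b\mathcal H(\theta^*_{k+1})-o(N)$, by Lemma 1(b) and because conditioning on more samples lowers entropy.

Using (9) and telescoping,
$$
\frac1NI(D';D\mid S)\le\alpha_b\mathcal H(\theta^*_{k_0})+C\varepsilon\sum_{k=k_0}^{k_0+n'-1}\alpha_b\theta_k^*+o(1)\le\frac C{k_0}+C\varepsilon\log\frac1\varepsilon+o(1).
$$
Thus $I(X;D\mid S)\le\varepsilon'N+o(N)$ with $\varepsilon'=C\varepsilon\log(1/\varepsilon)$, for every large $k_0$. Apply Theorem 2, noting that $\log(1/\varepsilon')\sim\log(1/\varepsilon)$. ∎

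## 5 Performance and memory trade-offs

**Comparison with Mini-AMP.** For this model, the state evolution of [1], iterated to convergence on each batch, reads
$$V_k^{-1}-V_{k-1}^{-1}=\alpha_b\,\chi(1-V_k)/V_k,$$
where $V_k$ is the mean-squared error. The asymptotics of $\chi$ give $V_k^{-1/2}-V_{k-1}^{-1/2}\to\frac12\alpha_bJ\sqrt{2/\pi}$. By (2), Mini-AMP has ratio $2$ for every $\alpha_b$. By Theorems 1 and 3, the best ratio at memory $\sigma$ is
$$1+\exp\big[-(1+o(1))(\sigma/c_*)^{2/3}\big]\qquad(\sigma\to\infty),$$
again for every $\alpha_b$. A larger fixed batch does not change this law, even when it is held for free.

**Origin of the exponent.** Both proofs follow the same picture. There are about $N/J$ past samples per unit of scaled margin $t$. A sample at margin $t$ matters later with probability about $e^{-t^2/2}$, and needs $(\log(1/\varepsilon)-t^2/2)_+$ nats per coordinate. Integrating over $t>0$ gives $c_*\log^{3/2}(1/\varepsilon)$.

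**Scope.** We treat Gaussian weights and patterns with noiseless labels, and take $N\to\infty$ first. Theorem 3 uses accuracy throughout a window from $\alpha$ to about $\alpha/\varepsilon$. It does not cover a learner that is accurate only at one time fixed in advance.

## 6 Conclusion

The factor of two that Mini-AMP loses on the perceptron can be brought arbitrarily close to one, with memory that does not grow along the stream. It cannot be brought to one with $O(N^2)$ bits. To leading order in the memory, no summary does better than a buffer of examples rounded according to their margins.

## Appendix A: Cavity and AMP equations for the offline posterior

We prove Lemma 1.

**(a)** The Brascamp–Lieb variance inequality gives $\operatorname{Cov}(\nu)\preceq I$. This bounds $w\cdot(X-\bar x)$. It also shows that independent $x,x'\sim\nu$ satisfy $x\cdot x'=\|\bar x\|^2+o_P(N)$. Since $(x,x')$ has the law of $(x,X)$, the overlap theorem gives $\|\bar x\|^2/N\to q$. The rest follows from $\|X\|^2/N\to1$.

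**(b)** We argue as in [21]. Let $x,x'$ be independent samples from the posterior without sample $1$. By (a), $\|x-\bar x_{\setminus1}\|^2/N\to s^2$ and $\|x-x'\|^2/N\to2s^2$. Expanding the square and integrating over the independent row $\Phi_1$ gives, for every $\omega$,
$$\mathbb E\,\big|\mathbb E_xe^{i\omega\Phi_1\cdot(x-\bar x_{\setminus1})}-e^{-\omega^2s^2/2}\big|^2\to0 .$$
So the conditional law of $\Phi_1\cdot(x-\bar x_{\setminus1})$ tends to $\mathcal N(0,s^2)$ in probability. Its variance is at most $\|\Phi_1\|^2$, so truncated means converge too. Also $\Phi_1\cdot\bar x_{\setminus1}$ tends in law to $\mathcal N(0,q)$.

These facts identify the predictive law of $y_1$, hence its entropy and the limit law of $t_1$. Finally, $\nu$ is obtained by conditioning on $a_1\cdot x>0$. This event has probability $F(t_1)+o_P(1)$ and $t_1$ is tight, which gives the remaining claims.

**(c)** Take distinct $\mu,\mu'\in I$, and let $x''$ be the posterior mean without both samples. Martingale increments are orthogonal, so (a) and bounded fourth moments give
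$$\mathbb E\|\bar x-x''\|^2=\mathbb E\|\bar x\|^2-\mathbb E\|x''\|^2=o(N).$$
The same holds with $\bar x_{\setminus\mu}$ in place of $\bar x$. Since $\Phi_\mu$ is independent of $\bar x_{\setminus\mu}-x''$, we get $t_\mu=a_\mu\cdot x''/s+o_P(1)$, and likewise for $\mu'$.

After this substitution the two triples are independent given $(X,x'',w)$. Their law depends on the Gram matrix of these vectors, and by (a) it is asymptotically $Q_\psi$. All moments are bounded, so the expected product of the two centered terms tends to zero. Chebyshev's inequality concludes.

**(d)** We use AMP as a proof device, following [22]. Write $a_\mu=sz_\mu X_\circ/N+b_\mu$ with $b_\mu\perp X$. Given $X$ and $z$, the matrix $B$ with rows $b_\mu$ has independent $\mathcal N(0,1/N)$ entries in a basis of $X^\perp$. Let $A$ have rows $a_\mu$.

Under $Q_\psi$, the law of $t$ given $z$ is $\mathcal N(qz,q)$, and $\mathbb E[z\mid t]=t+r(t)$. Also $\mathbb E[t\,r(t)]=0$ by symmetry. Hence (1) gives
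$$
\alpha\,\mathbb E\,r(t)^2=-\alpha\,\mathbb E\,r'(t)=\alpha\,\mathbb E[z\,r(t)]=q. \tag{10}
$$
Start from $v^0\perp X$, independent of $B$, with $\|v^0\|^2=Nqs^2$. With the convention $r(t^{-1})=0$, iterate
$$
t^i=qz+Bv^i/s-r(t^{i-1}),\qquad v^{i+1}=sB^\top r(t^i)-\Big(\frac1N\sum_\mu r'(t_\mu^i)\Big)v^i .
$$

The function $r$ is Lipschitz, so state evolution applies [23, Theorem 2 and Lemma 1]. It states that the joint empirical law of the vectors $t^i-qz$ converges, with second moments, to a centered Gaussian independent of $z$, with covariances $\lim v^i\cdot v^j/(Ns^2)$. It also gives $v^{i+1}\cdot v^{j+1}/N\to\alpha s^2\,\mathbb E[r(t^i)r(t^j)]$.

By (10), $\|v^i\|^2/N\to qs^2$ for every $i$. The limiting correlation $c_i$ of $v^i$ and $v^{i+1}$ obeys $c_{i+1}=\Psi(c_i)$, where $\Psi(1)=1$. Gaussian integration by parts gives $\Psi'=\alpha\,\mathbb E[r'(t)r'(t')]\in[0,q]$. Thus $c_i\to1$.

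Write $\approx$ when the distance between two vectors, divided by $\sqrt N$, vanishes in probability as $N\to\infty$ and then $i\to\infty$. For $x^i=qX_\circ+v^i$, the iteration and (10) give
$$
Ax^i/s\approx t^i+r(t^i),\qquad x^i\approx A^\top r(t^i)/s,\qquad\|x^i-X\|^2/N\to s^2. \tag{11}
$$

Let $m_T$ minimize the $1$-strongly convex function $\frac12\|x\|^2+\sum_\mu\ell_T(a_\mu\cdot x/s)$. Its gradient at $x^i$ is $\approx A^\top(r(t^i)-T)_+/s$. Hence $\|m_T-x^i\|/\sqrt N$ is asymptotically at most some $\eta_T$, with $\eta_T\to0$ as $T\to\infty$. Since $m_T$ is a function of $D$, (a) gives
$$\|m_T-X\|^2=\|m_T-\bar x\|^2+Ns^2+o_P(N).$$
Comparing with (11) and letting $T\to\infty$ yields $x^i\approx\bar x$.

By (11), (b) and the invertibility of $t\mapsto t+r(t)$, the difference $t_\mu^i-t_\mu$ tends to zero in probability at a uniformly random index. Both empirical laws converge with second moments, so $t^i\approx(t_\mu)_\mu$. The second relation in (11) now proves (d). ∎

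## Appendix B: Analysis of Algorithm 1

We prove Proposition 2. Constants may depend on $R$ and $G$. We analyze the algorithm without its memory cap and show that w.h.p. the cap is not reached.

Fix $M/N\to\alpha\ge1$ and let $l$ be the current epoch, passing to a subsequence if necessary. Then $s_k\asymp1/\alpha_k$, $s\asymp s_l$ and $q\ge q(1)$. W.h.p., all $\|a_\mu\|\le2$, $\|\bar x\|\le2\sqrt N$, $\sin\angle(\bar x,X)\le2s$, and in every group
$$
\sin\angle(w_k,X)\le\sqrt q\,s_k\qquad(k\le l). \tag{12}
$$
We work on this event. Let $\mathcal F$ consist of $X$, the data and the pilots. Given $\mathcal F$, different samples are compressed independently. Write $\rho_{\mu k}$ and $e_{\mu k}$ for the step and rounding error of sample $\mu$ in epoch $k$, and $\tau_{\mu k}=a_\mu\cdot w_k/s_k$.

### B.1 Rounding errors

Fix an epoch $k'\le l$ and an $\mathcal F$-measurable level $b\le s_{k'}/L^2$. Let $x$ be $\bar x$ or a later pilot vector. By (12), $\|P_{w_k}^\perp x\|\le Cs_k\sqrt N$ for $k\le k'$. If $\mu$ is stored in epoch $k'$ with blur at most $b$, then
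$$
(\hat a_\mu-a_\mu)\cdot x=\sum_{k\le k'}\mathbf 1\{\rho_{\mu k}s_k\le b\}\;e_{\mu k}\cdot P_{w_k}^\perp x. \tag{13}
$$
The right side is always defined, with $e_{\mu k}=0$ when no rounding occurs. Since $\rho_{\mu k}\ge\delta$, only the last $CL$ epochs can contribute. Given $\mathcal F$, it is a sum of martingale differences. By Hoeffding's lemma it is sub-Gaussian with variance proxy $CLb^2$.

In particular, whenever $\mu$ is examined in epoch $k$, the error $\hat\tau-\tau_{\mu k}$ agrees with a sub-Gaussian variable of proxy $CL^{-3}$.

### B.2 Memory

Each rounding moves a vector by at most $L^{-2}$, so stored vectors have norm at most $3$. A ball of constant radius contains at most $(C/\rho)^N$ points of $(\rho/\sqrt N)\mathbb Z^N$. Including its scalars, a stored sample therefore costs at most $N\mathfrak c(\hat\tau)$ nats, where
$$\mathfrak c(\tau)=\big(L+C-\tfrac12(\tau-1)_+^2\big)_+ .$$
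By B.1, its expected cost in epoch $k$, given $\mathcal F$, is at most $N\sum_{i\ge1}p_i\,\mathfrak c(\tau_{\mu k}-i)$, where $p_1=1$ and $p_i=2e^{-cL^3(i-1)^2}$ for $i\ge2$.

Given $X$ and the pilots of a group, the samples of that group are independent. With $\vartheta=\angle(w_k,X)$, the density of $\tau_{\mu k}$ is
$$2s_k\,\varphi(s_k\tau)\,F(\tau s_k\cot\vartheta).$$
This is at most $\sqrt{2/\pi}\,s_k$ everywhere. For large $k$ we have $\vartheta\le s_k\le1$ w.h.p., and the density is then at most $s_kF(\tau/2)$ on $\tau<0$. Moreover,
$$\int_0^\infty\mathfrak c(\tau-i)\,d\tau=\tfrac{2\sqrt2}3L^{3/2}+O(iL).$$
By the law of large numbers in each group, the total cost in epoch $k$ is w.h.p. at most
$$N^2\sqrt{2/\pi}\;\alpha_{k+1}s_k\Big(\tfrac{2\sqrt2}3L^{3/2}+CL\Big).$$

By (2), $\sqrt{2/\pi}\,\alpha_{k+1}s_k\to\frac RJ\frac{G+1}{G-1}$. For small $\delta$, the cost is therefore within budget in all epochs beyond some $k_0(R,G)$. Earlier epochs involve at most $CN$ samples and cost at most $CLN^2$, also within budget. The pilots add $G\sigma_0N^2+o(N^2)$.

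### B.3 Errors in the sample weights

Let $\hat u_\mu=\hat a_\mu\cdot\bar x/s$. Put $\hat g_\mu=g_L(\hat u_\mu)$ for stored samples and $\hat g_\mu=0$ otherwise. Define
$$\Lambda_\mu=\big(g_L(u_\mu)-\hat g_\mu\big)^2+\big(\beta_\mu\hat g_\mu/s\big)^2 .$$
We show that w.h.p.
$$
\sum_\mu(1+z_\mu)^4\Lambda_\mu\le CL^{12}\delta N. \tag{14}
$$

We have $g'(t+r)=r'/(1+r')$, and $1+r'(t)\sim t^{-2}$ as $t\to-\infty$. Together with the Gaussian decay of $r$ at $+\infty$, this gives $g_L(u)+|g_L'(u)|\le CL^2e^{-u_+^2/3}$. So for $u>0$ and any $d$,
$$
g_L(u+d)\le CL^2e^{d^2-u^2/4},\qquad|g_L(u+d)-g_L(u)|\le CL^2|d|\,e^{d^2-u^2/4}. \tag{15}
$$
Note that $u_\mu>0$, because $\bar x$ lies in the cone.

Put $\kappa_k=L^2\delta s_k/s_l$ and
$$\eta_\mu=\min\Big(1,\ \max_k\kappa_ke^{\tau_{\mu k}^2/2}\Big),$$
where $k$ runs from the arrival epoch of $\mu$ to $l$. We claim that
$$
\mathbb E[\Lambda_\mu\mid\mathcal F]\le CL^4\,\eta_\mu\,e^{-u_\mu^2/2}. \tag{16}
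$$
By (13) and (15), we always have $\Lambda_\mu\le CL^4e^{2d^2-u_\mu^2/2}$, with $d$ sub-Gaussian of proxy $CL^{-3}$. This proves (16) when $\eta_\mu=1$.

If $\eta_\mu<1$, the sample is at most $CL$ epochs old. With conditional probability at least $1-\delta^2$, each of its examinations has $|\hat\tau-\tau_{\mu k}|\le1$. By Cauchy–Schwarz, the complementary event contributes at most $CL^4\delta e^{-u_\mu^2/2}$, and $\delta\le\eta_\mu$. On the good event, the blur stays at most $b=\eta_\mu s_l/L^2$, so the sample is never discarded. Using (13) at this level, together with (15), gives (16).

Next we sum over samples. We have
$$\mathbb E_{Z_2}\big[(1+t+Z_2)^4\,\mathbf 1\{t+Z_2>0\}\big]\,e^{-t_+^2/2}\le C(1+|t|)^4\varphi(t),$$
and the density of $\sqrt qZ_1/s$ is at most $Cs$. Hence for $\Gamma\ge0$,
$$
Q_\psi\big[(1+z)^4e^{-t_+^2/2}\,\Gamma(t,v)\big]\le Cs\,\mathbb E\big[(1+|Z_1|)^4\,\Gamma(Z_1,v')\big], \tag{17}
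$$
where $v'=sq^{-1/2}Z_1\cos\psi+Z_3\sin\psi$.

For $\psi=\angle(w_k,\bar x)$, Lemma 1(a) and (12) give
$$\operatorname{Var}v'\le\frac{1-q\cos^2\psi}q=\frac{\sin^2\angle(w_k,X)}q+o_P(1)\le s_k^2+o_P(1).$$
For any jointly Gaussian standard normals $Z_1,Z$ and any $\kappa\ge\delta$, splitting on the event $\{|Z_1|,|Z|\le L\}$ gives
$$\mathbb E\big[(1+|Z_1|)^4\min(1,\kappa e^{Z^2/2})\big]\le CL^5\min(1,\kappa).$$

Bound the maximum in $\eta_\mu$ by a sum over $k$. By Lemma 1(b), we may replace $u_\mu$ by $t_\mu+r(t_\mu)\ge(t_\mu)_+$. Apply Lemma 1(c) and (17) in each group, to the samples that have arrived by the end of epoch $k$ or by time $M$, whichever is earlier. This gives
$$
\frac1N\sum_\mu(1+z_\mu)^4\eta_\mu e^{-u_\mu^2/2}\le CL^5\sum_{k\le l}\alpha_{k+1}s\min(1,\kappa_k)+o_P(1).
$$
The $k$-th summand is at most $C\min(\alpha_k/\alpha_l,L^2\delta)$, so the sum over $k$ is at most $CL^3\delta$. Given $\mathcal F$, the $\Lambda_\mu$ are independent and bounded. Chebyshev's inequality and (16) now give (14).

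### B.4 The gradient at the posterior mean

Let $W$ be the linear map that fixes $X$ and multiplies $X^\perp$ by $s$. Then $Wa_\mu/s=z_\mu X_\circ/N+b_\mu$, with $b_\mu$ as in Appendix A. By (12), $\|WP_{w_k}^\perp\|\le Cs_k$.

W.h.p., each shell $\{\mu:j-1\le z_\mu<j\}$ has at most $CN$ elements. On one shell, consider the matrix with rows $b_\mu$ and, for each $k$, the matrix with rows $e_{\mu k}/\rho_{\mu k}$. The former is Gaussian given $(X,z)$. The latter has independent centered entries bounded by $N^{-1/2}$, given $\mathcal F$ and the earlier epochs. Each has operator norm at most $C$ with probability at least $1-e^{-N}$, so w.h.p. all of them do.

For coefficients $\zeta_\mu$, put $\|\zeta\|_*^2=\sum_\mu(1+z_\mu)^4\zeta_\mu^2$. Sum over shells using Cauchy–Schwarz, and then over the groups and the last $CL$ epochs. This gives
$$
\Big\|\frac Ws\sum_\mu\zeta_\mu a_\mu\Big\|\le C\|\zeta\|_*,\qquad
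\Big\|\frac Ws\sum_{\mu\text{ stored}}\zeta_\mu(\hat a_\mu-a_\mu)\Big\|\le CL\,\big\|(\beta_\mu\zeta_\mu/s)_{\mu\text{ stored}}\big\|_*. \tag{18}
$$

By Lemma 1(d), up to a vector of norm $o_P(\sqrt N)$,
$$
\nabla\hat{\mathcal L}(\bar x)=\frac1s\sum_\mu\big(r(t_\mu)-g_L(u_\mu)\big)a_\mu+\frac1s\sum_\mu\big(g_L(u_\mu)-\hat g_\mu\big)a_\mu-\frac1s\sum_{\mu\text{ stored}}\hat g_\mu(\hat a_\mu-a_\mu).
$$
By Lemma 1(b), the first coefficients may be replaced by $(r(t_\mu)-L)_+$, which vanishes unless $t_\mu<1-L$. By Lemma 1(c) and (17), their squared $*$-norm is at most $\delta N$ w.h.p. The other two sums are bounded by (14) and (18). So w.h.p.
$$
\|W\nabla\hat{\mathcal L}(\bar x)\|\le CL^7\sqrt{\delta N}. \tag{19}
$$

### B.5 Curvature and conclusion

We claim that w.h.p., for all $\|h\|\le\sqrt N$,
$$
\big\langle\nabla\hat{\mathcal L}(\bar x+Wh)-\nabla\hat{\mathcal L}(\bar x),\,Wh\big\rangle\ge c\|h\|^2. \tag{20}
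$$
With $d_\mu=\hat a_\mu\cdot Wh/s$, the left side equals
$$\|Wh\|^2+\sum_{\mu\text{ stored}}d_\mu\big(g_L(\hat u_\mu)-g_L(\hat u_\mu+d_\mu)\big),$$
and every term is nonnegative. Let $C_0$ be a large absolute constant. If $s>1/C_0$, or if $\|P_X^\perp h\|\le\|h\|/2$, the first term suffices.

Otherwise let $I_0=\{\mu:z_\mu\le C_0\}$, so that $|I_0|\asymp C_0N$ w.h.p. The following hold w.h.p., uniformly in $h$.

1. *At least 70% of $I_0$ satisfies $|a_\mu\cdot Wh/s|\ge\|h\|/(8\sqrt N)$.* Given $z_\mu$, the quantity $a_\mu\cdot Wh/s$ is Gaussian with variance at least $\|h\|^2/(4N)$, so the event has probability at least $0.8$. Complements of slabs have VC dimension $O(N)$, which gives uniformity when $C_0$ is large.

2. *At least 90% of $I_0$ is stored, with $\hat u_\mu$ in a fixed compact subinterval of $(0,\infty)$.* By Lemma 1(b,c), 95% have $u_\mu$ in such an interval. By (14), all but $CL^{12}\delta N$ of those have $\hat g_\mu$ within a factor of two of $g_L(u_\mu)$.

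3. *At most 10% of $I_0$ is stored with $|(\hat a_\mu-a_\mu)\cdot Wh/s|>\|h\|/(40\sqrt N)$.* Since $\beta_\mu/s\le CL^{-2}$, the dual of (18) bounds the Euclidean norm of these errors over $I_0$ by $C\|h\|/L$.

Thus half of $I_0$ has $|d_\mu|\ge\|h\|/(10\sqrt N)$ and contributes at least $c\min(d_\mu^2,1)$ per sample. This proves (20).

By (19), (20) and convexity, $\hat x=\bar x+Wh$ with $\|h\|\le CL^7\sqrt{\delta N}$. The component of $Wh$ orthogonal to $\bar x$ has norm at most $3s\|h\|$. Hence $\angle(\hat x,\bar x)\le CsL^7\sqrt\delta$, and Lemma 1(a) gives
$$\cos\theta_*-\cos\angle(\hat x,X)\le Cs^2L^{14}\delta+o_P(1).$$
On the other hand, for small $\delta$,
$$\cos\theta_*-\cos\big((1+L^{15}\delta)\theta_*\big)\ge s^2L^{15}\delta .$$
Therefore $\angle(\hat x,X)\le(1+L^{15}\delta)\theta_*$ w.h.p. No constant depends on $\alpha$, so the same $\delta$ works along the whole stream. ∎
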